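# A BPSK Costas Loop with Lowpass Arm Filters and Infinite Pull-in Range for Every Message at Small Loop Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Costas loop recovers the carrier of a BPSK signal from the product of the outputs of two lowpass arm filters. These filters cause two known defects: a finite pull-in range, and false lock on data sidebands. We show that both can be removed by the choice of the filters alone, in the noise-free baseband model with rectangular data pulses and a PI loop filter. Two explicit second-order filters, tuned to the symbol rate, give lock from every initial state and for every message, provided the loop gain and the PI corner frequency are small enough.

We also prove that the design cannot be simplified. Equal arm filters of any order fail at every gain, and filters of total order at most three fail at small gain. For any strictly proper arm filters, the worst-case pull-in time grows at least as the fourth power of the frequency deviation, and the design attains this exponent. For the usual first-order filters, at fixed damping and small gain, the range guaranteed for every message is at most a constant multiple of the lock-in range.

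## 1. Introduction

The Costas loop [1] is a phase-locked loop that synchronizes a voltage controlled oscillator (VCO) with a suppressed carrier. The input is mixed with two quadrature outputs of the VCO. Each product passes through a lowpass arm filter, and the two results are multiplied to form the error signal.

Best, Kuznetsov, Leonov, Yuldashev and Yuldashev [2] derived approximate acquisition parameters for this circuit. For binary phase shift keying (BPSK), with two arm filters $1/(1+s/\omega_3)$ and a PI loop filter of corner frequency $\omega_C$, they found the pull-in frequency

$$\Delta\omega_P\approx\omega_3\sqrt{1-\omega_C/\omega_3}.\tag{1}$$

They obtained an infinite pull-in range only for the modified loop, which uses a Hilbert transformer and has no arm filters. The derivation of (1) assumes that the data signal has no influence on synchronization.

The data do have an influence. They produce false lock at multiples of half the symbol rate, which was studied by Olson [3], by Hedin, Holmes, Lindsey and Woo [4], and by Simon [5]. Stensby [6] analyzed false lock by bifurcation methods. A simulation in [7] shows a periodic message that prevents acquisition. Rigorous proofs of global stability are available for models in which the arm filters are ideal or absent [8, 9].

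Two earlier ideas are used below. Cahn [10] showed that unequal arms add a frequency discriminator term to the error signal, which improves acquisition. Shaping filters to cancel the dependence on the data pattern goes back to Nyquist [11], and was applied to frequency detectors by Alberty and Hespelt [12]. We know of no earlier design with lowpass filters in both arms that is proved to lock from every frequency deviation for every message.

This paper determines how far (1) can be improved when the circuit is kept and only the arm filters are changed. Let $T$ be the symbol duration, $\omega_S=2\pi/T$ and $p=s/\omega_S$. Take the in-phase and quadrature filters

$$H_1=\frac{5(1-\mu_-p)}{p^2+2p+5},\qquad H_2=\frac{2(1+\mu_+p)}{p^2+2p+2},\qquad \mu_\pm=\frac{29\pm\sqrt{211}}{30}.\tag{2}$$

Their poles lie within $2.3\,\omega_S$ of the origin, which is comparable with the choice $\omega_3=2\omega_S$ in [2]. The main result is Theorem 4. In the model of Section 1.1, with small enough loop gain and $\omega_C$, these filters give an infinite pull-in range for every message.

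Section 2 computes the effect of each data transition on the error signal. Section 3 derives two necessary conditions on the filters and a lower bound for the pull-in time. Section 4 gives a sufficient condition and verifies it for (2).

### 1.1. Mathematical model of the Costas loop with data signal

**Assumption 1.** The input is noise-free and has constant carrier frequency. The double-frequency components of the mixer outputs are neglected.

**Assumption 2.** The data signal is $m(t)=m_k\in\{-1,1\}$ for $t_k\le t<t_{k+1}$, where $t_k=kT$. The *message* $(m_k)_{k\in\mathbb Z}$ is arbitrary.

**Assumption 3.** The arm filters are $H_j(s)=c_j^*(s-A_j)^{-1}b_j$, $j=1,2$, with real coefficients, Hurwitz matrices $A_j$, and $H_j(0)=1$.

Nothing is assumed about the influence of the data or of the initial filter states.

Let the loop filter be $(1+s\tau_2)/(s\tau_1)$, with integrator state $x_0$. Let $K_0$ be the VCO gain, $\theta$ the phase error, and $\Delta\omega_0$ the deviation of the carrier frequency from the free-running frequency. Put

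$$\omega=\Delta\omega_0-\frac{K_0}{\tau_1}x_0,\qquad K=\frac{K_0\tau_2}{\tau_1},\qquad \omega_C=\frac1{\tau_2}.$$

The natural frequency $\omega_n$ and damping factor $\zeta$ satisfy $\omega_n^2=K\omega_C$ and $2\zeta\omega_n=K$. The equations of the loop are (cf. [7])

$$\begin{aligned}
\dot x_1&=A_1x_1+b_1m(t)\cos\theta, &\qquad \dot\theta&=\omega-Ku,\\
\dot x_2&=A_2x_2+b_2m(t)\sin\theta, &\dot\omega&=-K\omega_Cu,
\end{aligned}\qquad u=(c_1^*x_1)(c_2^*x_2).\tag{3}$$

All solutions exist for all time, because the filter inputs are bounded.

### 1.2. Definitions of pull-in range and pull-in time

A solution *acquires lock* if $\omega(t)\to0$ and $\theta(t)$ tends to a multiple of $\pi/2$. As usual [13], this includes the unstable stationary phases, which are the odd multiples of $\pi/2$. For the loops constructed below, these attract only a set of measure zero.

**Definition of pull-in range.** The pull-in range is the set of $|\Delta\omega_0|$ for which the loop acquires lock from every initial state and for every message.

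Since $\Delta\omega_0$ can be absorbed into $x_0(0)$, this range is either infinite or empty. To compare with (1) we need a finer notion. A solution *starts from rest* if $x_0(0)$, $x_1(0)$ and $x_2(0)$ are zero, so that $\omega(0)=\Delta\omega_0$.

**Definition of pull-in frequency from rest.** $\Delta\omega_P^0$ is the supremum of the $\Delta\ge0$ such that all solutions starting from rest with $|\Delta\omega_0|<\Delta$ acquire lock for every message.

**Definition of pull-in time.** Following [2], pull-in ends when $|\omega|$ first falls to the approximate lock-in frequency $\Delta\omega_L=\zeta\omega_n$. The pull-in time $T_P$ is the supremum of this time over all messages and initial phases, starting from rest.

## 2. Phase detector output for an arbitrary message

Fix a unit of time and write

$$w=\frac1{1+\omega^2},\qquad \varphi(\theta)=\sin\theta\cos\theta .$$

Unless stated otherwise, the positive constants $C,c,\lambda$ and those in $O(\cdot)$ depend only on the arm filters and on $T$. In particular, they never depend on the message. A function of $(t,\theta,\omega)$ is called *regular* if it and each of its partial derivatives in $\theta,\omega$ are $O(w)$.

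Let $h_j$ be the impulse responses, extended by zero for $t<0$. Define

$$r(\sigma)=\int h_1(t)h_2(t+\sigma)\,dt,\qquad G(\omega)=H_1(i\omega)H_2(i\omega),\qquad D(\omega)=\tfrac12\operatorname{Im}\big[H_1(-i\omega)H_2(i\omega)\big].$$

The function $r$ is continuous, and is a decaying exponential polynomial on each half-line. Its two-sided Laplace transform is $H_1(-s)H_2(s)$. The rational function $D$ is odd and $O(w)$, so $D=O(|\omega|^{-3})$ at infinity.

### 2.1. Model with frozen frequency difference

Let $\mathcal L=\partial_t+\omega\partial_\theta$, and put

$$p_j(t,\omega)=\int_0^\infty e^{(A_j-i\omega)a}b_j\,m(t-a)\,da,\qquad X_1=\operatorname{Re}(e^{i\theta}p_1),\qquad X_2=\operatorname{Im}(e^{i\theta}p_2).$$

Then $\mathcal LX_1=A_1X_1+b_1m\cos\theta$ and $\mathcal LX_2=A_2X_2+b_2m\sin\theta$. Thus

$$U(t,\theta,\omega)=(c_1^*X_1)(c_2^*X_2)$$

is the phase detector output when the phase has always advanced at the constant rate $\omega$. For a constant message it equals

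$$U_c(\theta,\omega)=\tfrac12\operatorname{Im}\big(Ge^{2i\theta}\big)+D(\omega).$$

Here $D$ is the discriminator term. It vanishes for equal arms.

To describe the effect of the data, put $d_k=m_k-m_{k-1}$. For $n\ge0$ define

$$\begin{aligned}
\alpha_n(\omega)&=\int_{|\sigma|>nT}r(\sigma)\frac{\sin\omega(|\sigma|-nT)}{\omega}\,d\sigma,\\
\beta_n(\omega)&=-\int_{|\sigma|>nT}r(\sigma)(|\sigma|-nT)\sin\omega\sigma\,d\sigma,\\
B_n(\theta,\omega)&=\tfrac12\alpha_n\sin(2\theta-\omega nT)+\tfrac12\beta_n .
\end{aligned}$$

Set

$$J_k=-\tfrac12d_k^2B_0-\sum_{n\ge1}d_kd_{k-n}B_n,\tag{4}$$

and let $J(t,\theta,\omega)=T^{-1}J_k\big(\theta-\omega(t-t_k),\omega\big)$ for $t_k\le t<t_{k+1}$.

**Lemma 1.** The functions $U$ and $J$ are regular. There is a regular function $S$, continuous in $t$ and smooth between the instants $t_k$, such that

$$U=U_c+J-\mathcal LS.\tag{5}$$

*Proof.* Let $m^k(t)$ equal $m(t)$ for $t<t_k$ and $m_k$ for $t\ge t_k$. Denote the corresponding responses by $p_j^k$ and $U^k$. Then $U^k=U$ for $t\le t_{k+1}$. For $t\ge t_k$,

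$$p_j^k=(i\omega-A_j)^{-1}\Big[m_k-\sum_{l\le k}d_l\,e^{(A_j-i\omega)(t-t_l)}\Big]b_j .\tag{6}$$

Hence $X_j$ and its derivatives in $\theta,\omega$ are $O(w^{1/2})$, and $U$ is regular. Also, $U^k-U_c$ and its derivatives in $\theta,\omega$ are $O(we^{-\lambda(t-t_k)})$. Therefore

$$S_k(t,\theta,\omega)=\int_0^\infty(U^k-U_c)(t+\tau,\theta+\omega\tau,\omega)\,d\tau,\qquad t\ge t_k,$$

is regular, and $\mathcal LS_k=U_c-U^k$.

We claim that $S_k-S_{k-1}=J_k$ at $t=t_k$. Shift time so that $t_k=0$. Since $U^k=U^{k-1}$ at negative times, this difference equals

$$\int_{\mathbb R}(U^k-U^{k-1})(\tau,\theta+\omega\tau,\omega)\,d\tau .$$

The expression $m^k(s)m^k(s')-m^{k-1}(s)m^{k-1}(s')$ is zero for $ss'>0$. For $ss'<0$ it equals $d_k\,m(\min(s,s'))$. Write both filter outputs as convolutions and integrate over $\tau$ first. The triple integral converges absolutely and gives

$$d_k\iint_{ss'<0}r(s-s')\,m(\min(s,s'))\cos(\theta+\omega s)\sin(\theta+\omega s')\,ds\,ds' .$$

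For $s<0$ we have $m(s)=m_{k-1}-\sum_{n\ge1}d_{k-n}\mathbf 1_{s<-nT}$. Also $d_km_{k-1}=-d_k^2/2$. So it suffices to show that $B_n$ is the integral of

$$\tfrac12r(s-s')\big[\sin(2\theta+\omega(s+s'))-\sin\omega(s-s')\big]$$

over the set $\min(s,s')<-nT$, $\max(s,s')>0$. For fixed $\sigma=s-s'$ with $|\sigma|>nT$, the smaller variable runs over $(-|\sigma|,-nT)$. Integrating over it gives the formula for $B_n$. This proves the claim, and shows that $J$ is regular.

Now put $S=S_k-(t_{k+1}-t)J$ on $[t_k,t_{k+1})$. The claim makes $S$ continuous. Since $\mathcal LJ=0$ inside each interval, (5) follows. ∎

We need $\alpha_n$ and $\beta_n$ at both ends of the frequency axis. For $|\omega|\ge1$, integration by parts gives

$$\begin{aligned}
\alpha_n&=\frac{r(nT)+r(-nT)}{\omega^2}+O\big(e^{-\lambda nT}|\omega|^{-3}\big),\\
\beta_n&=\frac{r(nT)-r(-nT)}{\omega^2}\sin\omega nT+O\big(e^{-\lambda nT}|\omega|^{-3}\big).
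\end{aligned}\tag{7}$$

For $|\omega|\le1$,

$$\alpha_n=\nu_n+O(e^{-\lambda nT}|\omega|),\qquad \beta_n=O(e^{-\lambda nT}|\omega|),\qquad \nu_n=\int_{|\sigma|>nT}(|\sigma|-nT)\,r(\sigma)\,d\sigma .\tag{8}$$

In particular, $B_n=O(we^{-\lambda nT})$. The leading terms vanish under the following two conditions.

**(C1)** $r(nT)=0$ for all $n\in\mathbb Z$.

**(C2)** $\nu_n=0$ for all $n\ge0$.

Condition (C1) says that the impulse responses are orthogonal at every shift by a whole number of symbols, including the zero shift. Condition (C2) is of Nyquist type. It says that at $\omega=0$ no data pattern changes the average phase detector gain.

### 2.2. Relation to the closed loop

Along solutions of (3), the derivative of a function of $(t,\theta,\omega)$ is given by $\mathcal L-Ku\mathcal N$, where $\mathcal N=\partial_\theta+\omega_C\partial_\omega$. Put $A=\operatorname{diag}(A_1,A_2)$, $X=(X_1,X_2)$ and

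$$\eta=w^{-1/2}\big((x_1,x_2)-X(t,\theta,\omega)\big).$$

Then $\dot\eta=A\eta+Ku\,(w^{-1/2}\mathcal NX-\omega_C\,\omega w\,\eta)$. Hence

$$|\dot\eta-A\eta|\le CK(1+\omega_C)|u|(1+|\eta|),\qquad |u-U|\le Cw(|\eta|+|\eta|^2).\tag{9}$$

Let $P>0$ solve $A^*P+PA=-I$.

**Lemma 2.** There are constants $\rho_0>0$ and $C_0\ge1$ with the following properties.

(a) Let a solution start from rest, and suppose that $\rho=K(1+\omega_C)\max_{[0,t]}w\le\rho_0$. Then $|\eta(t)|\le C_0$, $|\eta(t)|\le C(e^{-\lambda t}+\rho)$ and $|u(t)|\le Cw$.

(b) If $\omega_C\le1$ and $K$ is small enough, then every solution satisfies $|\eta|\le C_0$ for all large $t$.

*Proof.* (a) At rest $|\eta(0)|\le C$, so $|e^{At}\eta(0)|\le C'e^{-\lambda t}$. Put $C_0=C'+1$. While $|\eta|\le C_0$, (9) gives $|u|\le Cw$ and $|\dot\eta-A\eta|\le C\rho$. Variation of constants then gives $|\eta|\le C'e^{-\lambda t}+C''\rho$. If $C''\rho_0<1$, the level $C_0$ is never reached.

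(b) The filters are stable, so eventually $|u|\le C$. Then

$$\tfrac{d}{dt}\eta^*P\eta\le-|\eta|^2+CK|\eta|(1+|\eta|).$$

For small $K$ this gives $\limsup|\eta|=O(K)$. ∎

Finally, define the bounded function

$$\Phi=\tfrac14\big(1-\operatorname{Re}(Ge^{2i\theta})\big)-\omega S .$$

By (5), $\mathcal L\Phi=\omega U-\omega(D+J)$. So every solution satisfies the energy balance

$$\frac{d}{dt}\Big(\frac{\omega^2}{2\omega_n^2}+\Phi\Big)=-\omega(D+J)-\omega(u-U)-Ku\,\mathcal N\Phi .\tag{10}$$

## 3. Costas loop with general arm filters

### 3.1. Pull-in range

**Theorem 1.** Call $\Delta\omega_0>0$ *blocked* if, for each initial phase, some message keeps the solution starting from rest in the region $\omega>\Delta\omega_0/2$ for all $t\ge0$.

(a) If (C1) fails, then for every $K,\omega_C>0$ there are arbitrarily large blocked deviations.

(b) If (C2) fails, there are $C,c>0$ such that every deviation with $C(K+\omega_n)\le\Delta\omega_0\le c$ is blocked.

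*Proof.* Write $\Delta=\Delta\omega_0$ and $w_0=1/(1+\Delta^2)$. In case (a), let $n\ge0$ be the least integer with $(r(nT),r(-nT))\ne(0,0)$. In case (b), let it be the least with $\nu_n\ne0$.

*The message.* Take $m=1$ for $t<0$. Divide $t\ge0$ into frames of $N>n$ symbols. In a frame starting at $t_k$, a *burst* is one transition at $t_k$ if $n=0$, and two transitions at $t_k$ and $t_{k+n}$ if $n>0$. Put

$$\kappa_\Delta(\theta)=\frac1{w_0}\begin{cases}-2B_0(\theta,\Delta),&n=0,\\ -2B_0(\theta,\Delta)-2B_0(\theta+nT\Delta,\Delta)+4B_n(\theta+nT\Delta,\Delta),&n>0.\end{cases}$$

These functions are $\pi$-periodic. They are bounded and Lipschitz uniformly in $\Delta$.

By (4), at frozen frequency $\Delta$ the integral of $J$ over a frame with a burst is

$$w_0\big[\kappa_\Delta(\theta(t_k))+O(e^{-\lambda(N-n)T})\big].$$

Over a frame without transitions it is zero. Send a burst when $\kappa_\Delta(\theta(t_k))<0$, and no transition otherwise. Since $\theta(t_k)$ depends only on earlier symbols, this rule defines a message.

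*The average over a window.* Suppose that $\omega$ first reaches $\Delta/2$ at a time $t^*$. Let $t'$ be the last earlier time with $\omega=\Delta$. On $[0,t^*]$ we have $w\le4w_0$.

We shall choose $L\ge\max(1,1/\Delta)$ so that

$$\mathcal E=w_0(KL+\omega_n^2L^2)$$

is small. Then Lemma 2(a) applies with $\rho\le4\mathcal E$. Put $\bar\theta(t)=\theta(t')+(t-t')\Delta$. For $t'\le t\le\min(t^*,t'+L)$, equations (3) give

$$|\omega-\Delta|\le C\mathcal E/L<\Delta/2,\qquad|\theta-\bar\theta|\le C\mathcal E .$$

In particular, $t^*>t'+L$.

By (5), (9) and Lemma 2(a),

$$u=U_c+J-\dot S+O\big(w_0(e^{-\lambda t}+\rho)\big).$$

Integrate over $[t',t'+L]$, replace $(\theta,\omega)$ by $(\bar\theta,\Delta)$, and discard the incomplete frames at the ends. This gives

$$\begin{aligned}
\frac1{w_0L}\int_{t'}^{t'+L}u\,dt={}&\frac1{w_0L}\int_{t'}^{t'+L}U_c(\bar\theta,\Delta)\,dt+\frac1L\sum_{\text{frames}}\min\big(\kappa_\Delta(\bar\theta(t_k)),0\big)\\
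&+O\Big(\frac{e^{-\lambda(N-n)T}}N+\frac NL+\mathcal E\Big).
\end{aligned}\tag{11}$$

It suffices to make (11) negative, uniformly in $t'$ and $\theta(t')$. Then $\omega(t'+L)>\Delta$, which contradicts the choice of $t'$.

*Case (a).* Choose $\chi$ with $\chi/\pi$ irrational and $(r(nT)-r(-nT))\sin n\chi\le0$. Let $\Delta\to\infty$ through values with $T\Delta\equiv\chi\pmod{2\pi}$. By (7), $\kappa_\Delta$ converges uniformly to

$$\kappa(\theta)=\begin{cases}-2r(0)\sin2\theta,&n=0,\\ 2\big(r(nT)+r(-nT)\big)\sin(2\theta+n\chi)+2\big(r(nT)-r(-nT)\big)\sin n\chi,&n>0.\end{cases}$$

This function takes negative values. So the mean of $\min(\kappa,0)$ over a period is some $-\mu<0$.

The phases $\bar\theta(t_k)$ at the frame starts form an irrational rotation modulo $\pi$. By equidistribution, the second term of (11), with $\kappa$ in place of $\kappa_\Delta$, tends to $-\mu/(NT)$ as $L\to\infty$. The convergence is uniform in the starting phase.

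First fix $N$ so that the exponential error is below $\mu/(4NT)$. Next fix $L$ so that the equidistribution error and the error $O(N/L)$ together are below $\mu/(4NT)$. Finally let $\Delta\to\infty$. Then $\mathcal E\to0$ and the first term of (11) is $O(1/\Delta)$. So (11) becomes negative.

*Case (b).* By (8), as $\Delta\to0$ the function $\kappa_\Delta$ converges uniformly to $\kappa=-\nu_0\sin2\theta$ if $n=0$, and to $\kappa=2\nu_n\sin2\theta$ if $n>0$. Define $\mu$ and $N$ as before, and take $L=\pi/\Delta$.

The first term of (11) is $D(\Delta)/w_0=O(\Delta)$. The second is a Riemann sum that tends to $-\mu/(NT)$. Moreover $N/L\to0$, and

$$\mathcal E\le\pi K/\Delta+\pi^2\omega_n^2/\Delta^2 .$$

Hence (11) is negative for $C(K+\omega_n)\le\Delta\le c$, with $C$ large and $c$ small. ∎

**Corollary 1.**

(i) With equal arm filters of any order, the pull-in range is empty and $\Delta\omega_P^0<\infty$, for all $K,\omega_C>0$.

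(ii) If the orders of the two filters add up to at most three, the same holds whenever $K+\omega_n$ is small enough.

(iii) For the filters $1/(1+s/\omega_3)$, fixed $\zeta$ and small enough $\omega_n$,

$$\Delta\omega_P^0\le C(2+1/\zeta)\,\Delta\omega_L ,$$

where $C$ depends only on $\omega_3$ and $T$.

*Proof.* (i) Here $r(0)=\int h_1^2>0$.

(ii) One filter has order one, so $r(\sigma)=r(0)e^{-a|\sigma|}$ on one half-line. If (C1) holds, $r$ vanishes there. On the other half-line, $r$ has initial value $0$ and integral $1$, and its Laplace transform has order at most two. This transform must be $a_0/(s^2+a_1s+a_0)$ with $a_0,a_1>0$. Then $\nu_0=a_1/a_0>0$, so (C2) fails.

(iii) Here $r(\sigma)=\frac12\omega_3e^{-\omega_3|\sigma|}$, so $\nu_0=1/\omega_3$. Apply Theorem 1(b). ∎

As the loop is made narrower at fixed damping, formula (1) tends to $\omega_3$. By (iii), the frequency that can be guaranteed for every message tends to zero.

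### 3.2. Pull-in time $T_P$

**Theorem 2.** For any arm filters satisfying Assumption 3 there is $c>0$ such that, for all $K,\omega_C>0$,

$$\liminf_{\Delta\omega_0\to\infty}\frac{\omega_n^2\,T_P}{\Delta\omega_0^4}\ge c .$$

*Proof.* Write $\Delta=\Delta\omega_0$ and fix $0<\gamma<1$. Let $T_\gamma\le\infty$ be the first time at which $\omega=\gamma\Delta$. Put $E=\omega^2/2+\omega_n^2\Phi$.

For large $\Delta$, Lemma 2(a) applies on $[0,T_\gamma)$ with $\rho=O(\Delta^{-2})$. There $\mathcal N\Phi=O(\Delta^{-1})$, so (10) gives

$$\dot E=-\omega_n^2\big[\omega(D+J)+O(\Delta^{-3}+\Delta^{-1}e^{-\lambda t})\big].\tag{12}$$

In this proof the constants in $O(\cdot)$ may also depend on $K$, $\omega_C$ and $\gamma$.

Take $\gamma=1/2$ and a constant message. Then $J=0$ and $|\omega D|\le C\Delta^{-2}$. If $T_\gamma$ is finite, $E$ falls by $\frac38\Delta^2+O(1)$ on $[0,T_\gamma]$. Hence $T_P\ge T_\gamma\ge c\Delta^4/\omega_n^2$ for large $\Delta$. ∎

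For the modified loop, the pull-in time estimated in [2] is quadratic in $\Delta\omega_0$. Theorem 2 shows that no strictly proper arm filters achieve that growth.

## 4. Costas loop with orthogonal arm filters

### 4.1. Pull-in range

By (4), every message satisfies $|J_k|\le\Lambda(\omega)$, where

$$\Lambda=|\alpha_0|+|\beta_0|+2\sum_{n\ge1}\big(|\alpha_n|+|\beta_n|\big).$$

The following theorem applies when the discriminator term dominates this bound.

**Theorem 3.** Suppose that, for some $c_0>0$,

$$D(\omega)-\Lambda(\omega)/T\ge c_0\,\omega w^2\qquad\text{for all }\omega>0.\tag{13}$$

Then there is $\varepsilon>0$ such that the pull-in range is infinite whenever $0<K,\omega_C\le\varepsilon$. The locked states with $\theta\in\pi\mathbb Z$ are exponentially stable, uniformly over messages. For each message, they attract almost every initial state.

*Proof.* Put

$$v=w\omega,\qquad f=w\varphi(\theta),\qquad z=|v|+|\eta| .$$

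Since $D$ is odd and $\Lambda$ is even, (13) gives

$$\omega(D+J)\ge c_0v^2\qquad\text{for all }t,\theta,\omega.\tag{14}$$

At $\omega=0$ the functions $U,J,S$ are multiples of $\varphi$. Write them as $g(t)\varphi$, $g_1(t)\varphi$ and $\Gamma(t)\varphi$. The coefficients are bounded, $\Gamma$ is continuous, and (5) gives

$$\dot\Gamma=1-g+g_1 .$$

Condition (13) forces $\Lambda(0)=0$, so $g_1=0$. For later use, we rely only on $|g_1|\le1/4$.

We have

$$U=gf+O(|v|),\qquad\partial_\theta\Phi=f+O(|v|),\qquad\partial_\omega\Phi=O(|f|+|v|).\tag{15}$$

For $|\omega|\ge1$ these follow from regularity, because $w\le|v|$. For $|\omega|\le1$ they follow by comparison with $\omega=0$. There $\partial_\theta\Phi=\varphi$, and $\partial_\omega\Phi$ is a bounded multiple of $\varphi$ because $G'(0)$ is purely imaginary.

Consider the Lyapunov function

$$V=\frac{\omega^2}{2K\omega_C}+\Phi-K\Gamma f^2+M\eta^*P\eta,\qquad M>0.$$

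The third term is needed because the instantaneous gain $g(t)$ can be negative.

Let $K,\omega_C\le1$ and $|\eta|\le C_0$. By (9) and (15), $u=gf+O(z)$. Also $\dot f=O(|v|+K|u|)$. Therefore

$$\begin{aligned}
|\omega(u-U)|&\le C_1|v||\eta|,\\
-Ku\,\mathcal N\Phi&=-Kgf^2+O\big(K(z|f|+z^2+\omega_Cf^2)\big),\\
-\tfrac{d}{dt}(K\Gamma f^2)&=-K(1-g+g_1)f^2+O\big(K(z|f|+Kf^2)\big),\\
\tfrac{d}{dt}\eta^*P\eta&\le-|\eta|^2+CK(z|f|+z^2).
\end{aligned}$$

Combine these with (10). The terms containing $g$ cancel, and

$$\begin{aligned}
\dot V\le{}&-\omega(D+J)+C_1|v||\eta|-M|\eta|^2-\tfrac34Kf^2\\
&+C(1+M)K(z|f|+z^2)+CK(K+\omega_C)f^2 .
\end{aligned}$$

Take $M=2+C_1^2/c_0$. Then

$$C_1|v||\eta|-M|\eta|^2\le\tfrac14c_0v^2-2|\eta|^2,\qquad C(1+M)Kz|f|\le\tfrac18Kf^2+C'Kz^2 .$$

For small enough $\varepsilon$ we obtain

$$\dot V\le-\omega(D+J)+\tfrac12c_0v^2-\tfrac12Kf^2-|\eta|^2.\tag{16}$$

With (14), this becomes

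$$\dot V\le-\tfrac12c_0v^2-\tfrac12Kf^2-|\eta|^2.\tag{17}$$

By Lemma 2, (17) holds along every solution for large $t$, and for all $t\ge0$ along solutions starting from rest. The function $V$ is continuous at the instants $t_k$. The difference $V-\omega^2/(2K\omega_C)$ is bounded on $|\eta|\le C_0$.

It follows that $\omega$ is bounded and that $v,f,\eta$ are square integrable. Their derivatives are bounded, so they tend to zero. Thus $\omega\to0$ and $\varphi(\theta)\to0$. By continuity, $\theta$ tends to a multiple of $\pi/2$.

The last two assertions are proved in the Appendix. ∎

This gives a partial converse to Theorem 1.

**Corollary 2.** Suppose that (C1) and (C2) hold, and that $D(\omega)\ge c\,\omega w^2$ for $\omega>0$. Then, for every large enough integer $N$, the conclusions of Theorem 3 hold with symbol duration $NT$.

*Proof.* By (7) and (8), $\Lambda\le C|\omega|w^2$. Replacing $T$ by $NT$ replaces $\alpha_n,\beta_n$ by $\alpha_{nN},\beta_{nN}$, which does not increase $\Lambda$. So (13) holds once $NT>C/c$. ∎

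### 4.2. Example: designing a Costas loop with infinite pull-in range

For the filters (2), the symbol rate need not be reduced.

**Theorem 4.** There is an absolute constant $\varepsilon>0$ such that the following hold for the loop (3) with arm filters (2) and $0<K,\omega_C\le\varepsilon\omega_S$.

(a) The loop acquires lock for every frequency deviation, every initial state and every message. The locked states with $\theta\in\pi\mathbb Z$ are exponentially stable and, for each message, attract almost every initial state.

(b) For fixed $K$ and $\omega_C$,

$$T_P\sim\frac{3}{116}\,\frac{\Delta\omega_0^4}{\omega_n^2\,\omega_S^3}\qquad\text{as }\Delta\omega_0\to\infty .$$

In particular, there is no false lock. By Corollary 1, the total order four is the smallest possible at small gain. By Theorem 2, so is the exponent four.

*Proof of (a).* Choose the time unit so that $\omega_S=1$ and $T=2\pi$. We verify (13).

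Since $\mu_++\mu_-=29/15$ and $\mu_+\mu_-=7/10$,

$$H_1(-s)H_2(s)=\frac{25}{3(s^2-2s+5)}-\frac{4}{3(s^2+2s+2)} .$$

For $a\in\{2,5\}$, let $r_a$ be the function with Laplace transform $a^2/\big(3(s^2+2s+a)\big)$. Then, for $\sigma\ge0$,

$$r(\sigma)=-r_2(\sigma)=-\tfrac43e^{-\sigma}\sin\sigma,\qquad r(-\sigma)=r_5(\sigma)=\tfrac{25}6e^{-\sigma}\sin2\sigma .$$

In particular, $r_a(\sigma+nT)=q^nr_a(\sigma)$ with $q=e^{-2\pi}<0.002$.

Let $\omega>0$, and put

$$\Pi_a=(a-\omega^2)^2+4\omega^2,\qquad D_a=\frac{a^2\omega}{3\Pi_a},\qquad Z_a=\int_0^\infty\sigma r_a(\sigma)e^{i\omega\sigma}d\sigma=\frac{2a^2(1-i\omega)}{3(a-\omega^2-2i\omega)^2}.$$

We have $\int_0^\infty r_a(\sigma)\sin\omega\sigma\,d\sigma=2D_a$. Hence

$$\begin{aligned}
D&=D_2+D_5=\frac{\omega(29\omega^4-24\omega^2+200)}{3\Pi_2\Pi_5},\\
\alpha_n&=q^n\,\frac{2(D_5-D_2)}{\omega}=q^n\,\frac{42\omega^4+48\omega^2}{3\Pi_2\Pi_5},\\
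\beta_n&=q^n\operatorname{Im}\big[e^{i\omega nT}(Z_2+Z_5)\big].
\end{aligned}\tag{18}$$

*Bound for $\alpha_n$.* We have the identity

$$29\omega^4-42\omega^3-24\omega^2-48\omega+200=21\omega^2(\omega-1)^2+12(\omega-2)^2+(8\omega^4-57\omega^2+152).$$

The last bracket is positive because $57^2<4\cdot8\cdot152$. Therefore $0\le\alpha_n\le q^nD$.

*Bound for $\beta_n$.* With $y=a-\omega^2$,

$$\operatorname{Im}Z_a=2D_a\,\frac{4a-y^2}{\Pi_a},\qquad|Z_a|=2D_a\,\frac{\sqrt{1+\omega^2}}{\omega}.\tag{19}$$

The quotient $(4a-y^2)/\Pi_a$ is at least $-1$. It is at most $3/2$, because

$$3\Pi_a-2(4a-y^2)=5y^2-12y+4a>0\qquad\text{for }a\ge2 .$$

So $|\beta_0|\le3D$. For $n\ge1$,

$$|\beta_n|\le q^n\big[3+2(1+1/\omega)|\sin\omega nT|\big]D\le q^n(5+4\pi n)D .$$

*Conclusion.* These bounds give

$$2\sum_{n\ge1}\big(|\alpha_n|+|\beta_n|\big)\le2D\sum_{n\ge1}q^n(6+4\pi n)\le0.1\,D.\tag{20}$$

Thus $\Lambda\le4.1\,D$, and

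$$D-\frac{\Lambda}{2\pi}\ge\frac D3\ge\frac{D_2}3=\frac{4\omega}{9(\omega^4+4)}\ge\frac{\omega w^2}9 .$$

This is (13) with $c_0=1/9$. ∎

### 4.3. Pull-in time $T_P$

*Proof of Theorem 4(b).* By (18) and (19), as $\omega\to\infty$,

$$\omega^3D\to\tfrac{29}3,\qquad\alpha_0/D\to0,\qquad\beta_0/D\to-2 .$$

If $d_k=0$, then $J_k=0$. Otherwise (4) and (20) give $J_k\ge-\beta_0-|\alpha_0|-0.1D$, which is positive for large $\omega$. So $J\ge0$ for large $\omega$, with equality for a constant message.

Use the notation of the proof of Theorem 2. By (17), $\omega^2\le\Delta^2+O(1)$. Multiply (12) by $2E=\omega^2+O(1)$. On $[0,T_\gamma]$ we obtain

$$\frac{d}{dt}E^2=-\omega_n^2\Big[\tfrac{29}3+\omega^3J+o(1)+O(\Delta e^{-\lambda t})\Big],$$

uniformly in the message and the initial phase. On this interval $E^2$ falls by $\frac14(1-\gamma^4)\Delta^4+O(\Delta^2)$. Hence

$$T_\gamma\le\Big(\frac{3(1-\gamma^4)}{116}+o(1)\Big)\frac{\Delta^4}{\omega_n^2},$$

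with asymptotic equality for a constant message.

After $T_\gamma$, (17) gives $\omega^2\le\gamma^2\Delta^2+O(1)$. For large $\Delta$, it follows that $v^2\ge1/(2\gamma^2\Delta^2)$ as long as $|\omega|\ge\Delta\omega_L$. Meanwhile $V$ can fall by at most $\gamma^2\Delta^2/(2\omega_n^2)+O(1)$. So the rest of the pull-in process takes at most $C\gamma^4\Delta^4/\omega_n^2$.

Let $\Delta\to\infty$ and then $\gamma\to0$. Restoring the time unit gives the stated formula. ∎

### 4.4. Remarks on implementation

The in-phase arm still demodulates the data. The step response of $H_1$ equals $1-q^n$ at time $nT$. In the locked state $\theta=0$, its output at $t_{k+1}$ is therefore $(1-q)\sum_{n\ge0}q^nm_{k-n}$. This differs from $m_k$ by at most $2q<0.004$.

Conditions (C1) and (C2) are equalities, so real components satisfy them only approximately. Small errors leave a large range.

**Proposition 1.** For filters satisfying (13), there are $\varepsilon,c>0$ with the following property. Let $0<K,\omega_C\le\varepsilon$ and $0<\delta\le c\sqrt K$. Change the entries of $A_j,b_j,c_j$ by at most $\delta$, keeping $H_j(0)=1$. Then $\Delta\omega_P^0\ge c/\delta$.

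*Proof.* The constants in Section 2 and in (16) are uniform over a small neighborhood of the given filters. By (6), the derivatives of $D$ and $J$ with respect to the filter entries are regular. So the change in $D+J$ and its $\omega$-derivative are both $O(\delta w)$.

At $\omega=0$ this change is $g_1\varphi$, so $g_1=O(\delta)$ and (16) remains valid. Treating $|\omega|\le1$ and $|\omega|\ge1$ separately, we get in place of (14)

$$\omega(D+J)\ge c_0v^2-C\delta\big(|v||f|+(1+|\omega|)v^2\big).$$

For small $c$ and $|\omega|\le2c/\delta$, the subtracted term is at most $\frac14c_0v^2+\frac14Kf^2$. Then (16) gives

$$\dot V\le-\tfrac14c_0v^2-\tfrac14Kf^2-|\eta|^2 .$$

While this holds, a solution starting from rest satisfies $\omega^2\le\Delta\omega_0^2+CK\omega_C\le\Delta\omega_0^2+1$. Since $c/\delta\ge1$, a solution with $|\Delta\omega_0|<c/\delta$ never leaves the region $|\omega|\le2c/\delta$. It acquires lock by the argument of Theorem 3. ∎

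The threshold $\varepsilon$ has not been evaluated numerically, and noise and QPSK loops are not treated. As for the modified loop in [2], the infinite range is a property of the model. A physical circuit is also limited by the tuning range of the VCO and by the validity of Assumption 1.

## 5. Appendix

### 5.1. Stability of the locked states

We complete the proof of Theorem 3. Fix $\theta_*\in\frac\pi2\mathbb Z$, and put $\vartheta=\theta-\theta_*$ and $y=(\vartheta,\omega,\eta)$. System (3) becomes $\dot y=F(t,y)$ with $F(t,0)=0$. For fixed $K,\omega_C$, the $y$-derivatives of $F$ and $V$ are bounded near $0$, uniformly in $t$ and in the message.

By (15), $V=\frac12\sin^2\theta_*+W(t,y)+O(|y|^3)$, where $W$ is a quadratic form in $y$:

$$W=\frac{\omega^2}{2K\omega_C}+\frac{\cos2\theta_*}2\,\vartheta^2+M\eta^*P\eta+O\big(|\omega\vartheta|+\omega^2+K\vartheta^2\big).$$

Near $0$, (17) gives $\dot V\le-c'|y|^2$, where $c'>0$ depends on $K$.

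Let $\theta_*\in\pi\mathbb Z$. For small $\varepsilon$ the form $W$ is uniformly positive definite. Uniform exponential stability follows.

Now let $\theta_*\in\frac\pi2+\pi\mathbb Z$. For small $\varepsilon$, $W$ is negative on the $\vartheta$-axis away from $0$. Comparing quadratic terms in (17) shows that $\dot W\le-c'|y|^2$ along the linearization $\dot y=F_y(t,0)y$.

Consider two solutions that stay in a small ball about $0$ for $t\ge t'$ and tend to $0$. Their difference $\xi$ solves a linear system whose matrix is uniformly close to $F_y(t,0)$. If the ball is small enough, $W(t,\xi(t))$ is therefore nonincreasing. It tends to zero, so $W(t',\xi(t'))\ge0$. Two distinct such solutions thus cannot differ at time $t'$ in $\vartheta$ alone.

The states of these solutions at time $t'$ form a Borel set that meets each line parallel to the $\vartheta$-axis at most once. By Fubini's theorem, it has measure zero. The change of variables and the solution map from time $0$ to time $t'$ are diffeomorphisms, so the corresponding initial states also form a null set. The union over $t'\in\mathbb N$ and over $\theta_*$ is countable. Hence, for each message, almost every solution converges to a phase in $\pi\mathbb Z$. ∎
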